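\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sopt}{\sigma^2_{\mathrm{opt}}}
\newcommand{\slip}{\sigma^2_{\mathrm{Lip}}}
\newcommand{\Lip}{\mathrm{Lip}_1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Beta}{Beta}
\DeclareMathOperator{\Bern}{Bern}
\DeclareMathOperator{\kl}{kl}

\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\title{On the sub-Gaussianity of Lipschitz functions of Beta variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the optimal proxy variance of the Beta distribution, found by Marchal and Arbel (2017), is a proxy variance for every $1$-Lipschitz function of a Beta variable, for all values of the parameters. More generally, the expectation of any convex function of the centered variable is largest when the Lipschitz function is the identity or its opposite. It follows that the optimal proxy variance is the best constant in the $W_1$ transport inequality. In contrast, it is strictly smaller than the best constants in the log-Sobolev inequality and in the $W_p$ transport inequalities, $p>1$. We also show that, for a fixed mean, the suitably normalized proxy variance increases with the sum of the parameters, which gives sharp lower and upper bounds. The result on Lipschitz functions extends to log-concave distributions and to products of Beta distributions.
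\end{abstract}

\section{Introduction}

Sub-Gaussian variables \citep{BK80} are a basic source of concentration inequalities, and their optimal proxy variance is now known for several families. After the Bernoulli distribution \citep{KS98,BM13}, the Beta distribution was treated by \citet{MA17}, who thereby proved a conjecture of \citet{Elder16}. Later work covers other bounded distributions \citep{AMN20}, truncated Gaussian and exponential distributions \citep{BMA25} and distributions with three atoms \citep{AMA25}. For the Beta distribution, there are also bounds of Bernstein type \citep{Skorski23} and of Kullback--Leibler type \citep{HD22,P24}. All these results control the deviations of the variable itself. In this note we determine the optimal constant for all Lipschitz functions of a Beta variable at once.

We first recall the two constants to be compared. We write $\Lip$ for the set of $1$-Lipschitz functions from $\R$ to $\R$.

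\begin{defi}[Proxy variances]
An integrable random variable $X$ is $\sigma^2$-sub-Gaussian if
\[
\E[\exp(\lambda(X-\E X))]\le\exp\left(\frac{\lambda^2\sigma^2}{2}\right)\quad\text{for all }\lambda\in\R.
\]
The smallest such $\sigma^2$ is the optimal proxy variance $\sopt(X)$. The Lipschitz proxy variance of $X$ is
\[
\slip(X)=\sup_{f\in\Lip}\sopt(f(X)).
\]
\end{defi}

The second quantity is the subgaussian constant studied by \citet{BHT06}, who computed it on several graphs. We always have $\Var[X]\le\sopt(X)\le\slip(X)$. The last inequality can be strict, even for a bounded symmetric variable (Remark~\ref{rem:counter}). This differs from the case of the variance, where $\Var[f(X)]\le\Var[X]$ for every $X$ and every $f\in\Lip$ \citep[see][]{BH96}.

It is $\slip$, rather than $\sopt$, that is governed by functional inequalities. For $p\ge1$, let $W_p(P,Q)$ be the minimum of $\|Y-X\|_p$ over the couplings of $X\sim P$ and $Y\sim Q$, and let $D(Q\|P)$ be the Kullback--Leibler divergence. The law $P$ of $X$ satisfies the transport inequality $\mathsf T_p(c)$ if
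\[
W_p(P,Q)\le\sqrt{2c\,D(Q\|P)}\quad\text{for all }Q\ll P.
\]
It satisfies the log-Sobolev inequality $\mathsf{LS}(c)$ if $\int h^2\ln h^2\,\dd P\le2c\int h'^2\,\dd P$ for all smooth $h$ with $\int h^2\,\dd P=1$. By a theorem of \citet{BG99}, $\mathsf T_1(c)$ holds if and only if $c\ge\slip(X)$. For absolutely continuous $P$, $\mathsf{LS}(c)$ implies $\mathsf T_2(c)$ \citep{OV00,BGL01}. General criteria for transport inequalities on the line are available \citep{Gozlan12}, but they do not identify the best constants.

For the $\Bern(\mu)$ distribution, every function is affine on the support, so the two proxy variances coincide. Their common value is \citep{KS98,BM13}
\begin{equation}\label{eq:c0}
c_0(\mu)=\frac{1-2\mu}{2\ln\frac{1-\mu}{\mu}},\qquad c_0(1/2)=\frac14,
\end{equation}
and the corresponding transport inequality is that of \citet{OW05}. \citet{MA17} discuss this example, and ask how transport and log-Sobolev inequalities relate to their result on the Beta distribution. We answer this question for the usual distance on the line: their constant is exactly the best one in $\mathsf T_1$, and it is not admissible in $\mathsf{LS}$ or in $\mathsf T_p$ for $p>1$.

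The note is organized as follows. The main result (Theorem~\ref{thm:main}) is stated in Section~\ref{sec:main}. Its part on Lipschitz functions is proved in Section~\ref{sec:lip}, by cutting $[0,1]$ into intervals and comparing each of them with the whole segment. The bounds on the proxy variance are proved in Section~\ref{sec:mono} by means of a Riccati equation, and functional inequalities are treated in Section~\ref{sec:funct}. Section~\ref{sec:other} deals with log-concave, Gamma and product distributions.

\section{Lipschitz proxy variance for the Beta distribution}

\subsection{Notations and main result}\label{sec:main}

Let $\alpha,\beta>0$ and let $X$ have the $\Beta(\alpha,\beta)$ distribution, with density $x^{\alpha-1}(1-x)^{\beta-1}/B(\alpha,\beta)$ on $(0,1)$. We set $s=\alpha+\beta$, $\mu=\E X=\alpha/s$, and
\[
\Lambda(\lambda)=\ln\E[\ee^{\lambda(X-\mu)}]=\ln{}_1F_1(\alpha;s;\lambda)-\mu\lambda,
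\]
where ${}_1F_1$ is Kummer's function. We write $\sopt(\alpha,\beta)=\sopt(X)$. The main theorem of \citet{MA17} states that $\sopt(\alpha,\alpha)=\Var[X]=1/(4(s+1))$ and that, for $\alpha\ne\beta$,
\begin{equation}\label{eq:MA}
\frac{\mu(1-\mu)}{s+1}<\sopt(\alpha,\beta)=\frac{\Lambda'(\lambda_0)}{\lambda_0}<\frac1{4(s+1)},
\end{equation}
where $\lambda_0$ is the non-zero solution of $\lambda\Lambda'(\lambda)=2\Lambda(\lambda)$. Besides $c_0$, we shall use the constant
\[
c_\infty(\mu)=\sup_{x\in(0,1),\,x\ne\mu}\frac{(x-\mu)^2}{2\kl(\mu,x)},\qquad\text{where }\kl(\mu,x)=\mu\ln\frac\mu x+(1-\mu)\ln\frac{1-\mu}{1-x}.
\]

\begin{thm}[Lipschitz proxy variance for the Beta distribution]\label{thm:main}
Let $X\sim\Beta(\alpha,\beta)$ with $\alpha,\beta>0$.
\begin{enumerate}[(i)]
\item For every convex function $\phi:\R\to\R$ and every $f\in\Lip$,
\begin{equation}\label{eq:comp}
\E\,\phi\big(f(X)-\E f(X)\big)\le\max\big\{\E\,\phi(X-\E X),\ \E\,\phi(\E X-X)\big\}.
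\end{equation}
If $\phi$ is strictly convex, equality requires $f$ to be affine with slope $\pm1$ on $[0,1]$.
\item If $\alpha\le\beta$, then for every $\lambda\in\R$,
\begin{equation}\label{eq:laplace}
\max_{f\in\Lip}\E\big[\ee^{\lambda(f(X)-\E f(X))}\big]=\ee^{-\mu|\lambda|}\,{}_1F_1(\alpha;\alpha+\beta;|\lambda|).
\end{equation}
For all $\alpha,\beta>0$, we have $\slip(X)=\sopt(\alpha,\beta)$.
\item For fixed $\mu\ne1/2$, the function $s\mapsto(s+1)\,\sopt(s\mu,s(1-\mu))$ is strictly increasing on $(0,\infty)$, with limits $c_0(\mu)$ at $0$ and $c_\infty(\mu)$ at infinity. Hence, for $\alpha\ne\beta$,
\begin{equation}\label{eq:bounds}
\frac{c_0(\mu)}{\alpha+\beta+1}<\slip(X)=\sopt(\alpha,\beta)<\frac{c_\infty(\mu)}{\alpha+\beta+1},
\end{equation}
and both numerators are the best possible functions of $\mu$.
\end{enumerate}
\end{thm}

We have $c_0(\mu)\ge\mu(1-\mu)$ because a proxy variance dominates the variance, and $c_\infty(\mu)\le1/4$ by Pinsker's inequality. Thus \eqref{eq:bounds} refines both inequalities in \eqref{eq:MA}, the lower one by an unbounded factor as $\mu\to0$. It also improves the bound $\sopt\le c_\infty(\mu)/(\alpha+\beta)$, which follows from \citet[Remark 3.4]{P24}.

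For monotone $f$, inequality \eqref{eq:comp} holds for any distribution. This is the classical relation between the dispersive and convex orders \citep[Section 3.B]{SS07}. The difficulty lies in the functions that fold the segment, since these can merge the two tails of $X$ into one.

\begin{cor}\label{cor:transport}
Let $P=\Beta(\alpha,\beta)$ where, without loss of generality, $\alpha\le\beta$.
\begin{enumerate}[(i)]
\item The best constant in $\mathsf T_1$ is $\sopt(\alpha,\beta)$. Moreover, every $Q\ll P$ satisfies
\begin{equation}\label{eq:profile}
D(Q\|P)\ge\sup_{\lambda\ge0}\{\lambda W_1(P,Q)-\Lambda(\lambda)\},
\end{equation}
with equality for each of the measures $Q_\lambda(\dd x)=\ee^{\lambda(x-\mu)-\Lambda(\lambda)}P(\dd x)$, $\lambda\ge0$.
\item The best constants in $\mathsf{LS}$ and in $\mathsf T_p$, $1<p<\infty$, are strictly larger than $\sopt(\alpha,\beta)$.
\end{enumerate}
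\end{cor}

For instance, the best $\mathsf T_1$ constants of the arc-sine, uniform and semicircle distributions on $[0,1]$ are $1/8$, $1/12$ and $1/16$.

\subsection{Affine functions are extremal among Lipschitz functions}\label{sec:lip}

In Sections~\ref{sec:cut} and~\ref{sec:compare}, $X$ has an arbitrary law $P$ with a positive continuous density $\rho$ on $J=(0,1)$, and $\mu=\E X$. We call \emph{loss} a convex function $\psi:\R\to[0,\infty)$ with $\psi(0)=0$. Derivatives of convex functions are right derivatives. For a loss $\psi$, a sign $e\in\{-1,1\}$ and a non-empty open interval $I\subset J$, we set
\[
\psi_e(y)=\psi(ey),\qquad M_\psi(I)=\inf_{z\in\R}\int_I\psi(x-z)\,P(\dd x).
\]

\subsubsection{Reduction to intervals}\label{sec:cut}

The first step replaces a Lipschitz function by affine functions on disjoint intervals. It is a one-dimensional counterpart of the decomposition into transport rays used in localization \citep{Klartag17}.

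\begin{lem}\label{lem:cut}
Let $\psi$ be a loss and let $h\in\Lip$ satisfy $\E\,\psi'(h(X))=0$. There are at most countably many disjoint open intervals $I_j\subset J$, and signs $e_j$, such that
\[
\E\,\psi(h(X))\le\sum_jM_{\psi_{e_j}}(I_j).
\]
If equality holds, then $h'=e_j$ almost everywhere on each $I_j$.
\end{lem}

\begin{proof}
The function $G(x)=\int_x^1\psi'(h)\,\dd P$ is absolutely continuous on $[0,1]$ and vanishes at $0$ and $1$. Let the $I_j$ be the connected components of $\{G\ne0\}$, and let $e_j$ be the sign of $G$ on $I_j$.

Almost everywhere on $\{G=0\}$ we have $G'=0$, hence $\psi'(h)=0$. At such points $h$ minimizes $\psi$, so that $\psi(h)=0$. This set therefore does not contribute to $\E\,\psi(h(X))$.

Now let $I=I_j$, $e=e_j$ and $z\in\R$. We use the convexity of $\psi$ and integrate by parts. Since $G$ vanishes at both ends of $I$,
\begin{align*}
\int_I\big[\psi(e(x-z))-\psi(h(x))\big]P(\dd x)&\ge\int_I\psi'(h(x))\big[e(x-z)-h(x)\big]P(\dd x)\\
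&=\int_IG\,(e-h')\,\dd x=\int_I|G|\,(1-eh')\,\dd x.
\end{align*}
The last integral is non-negative, does not depend on $z$, and vanishes only if $h'=e$ almost everywhere on $I$. It remains to take the infimum over $z$ and to sum over $j$.
\end{proof}

\subsubsection{Comparison of an interval with the whole segment}\label{sec:compare}

To sum the terms of Lemma~\ref{lem:cut}, we look for a probability measure $\kappa$ such that $M_\psi(I)\le\kappa(I)M_\psi(J)$. The choice $\kappa=P$ fails in general: for small $\alpha$, conditioning a $\Beta(\alpha,1)$ variable on $(1/2,1)$ increases its variance.

Let $\kappa$ be a probability measure with a positive continuous density $k$ on $J$ and distribution function $K$, and put $w=k/\rho$. Given $I=(x_1,x_2)\subset J$, let $\ell=\kappa(I)$ and define the increasing map $T:[0,1]\to[x_1,x_2]$ and its slopes by
\[
K(T(x))=K(x_1)+\ell K(x),\qquad r(x,z)=\frac{T(x)-T(z)}{x-z}.
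\]
The map $T$ sends $\kappa$ to $\kappa(\cdot\mid I)$. We say that $\kappa$ is \emph{adapted} to $P$ if, for every such $I$,
\begin{equation}\label{eq:adapted}
r(x,z)\le\min\left\{1,\frac{w(T(x))}{w(x)}\right\}\quad\text{for all }x\in J,\ z\in[0,1],\ z\ne x.
\end{equation}

\begin{lem}\label{lem:compare}
If $P$ admits an adapted measure, then statement (i) of Theorem~\ref{thm:main} holds for $X\sim P$.
\end{lem}

\begin{proof}
We first show that, for every loss $\psi$,
\begin{equation}\label{eq:local}
M_\psi(I)\le\kappa(I)M_\psi(J).
\end{equation}
As $\psi$ is monotone on each side of $0$, the infimum defining $M_\psi(J)$ is attained at some $z\in[0,1]$. Convexity gives $\psi(ry)\le r\psi(y)$ for $0\le r\le1$. Using the change of variable $T$ and then \eqref{eq:adapted}, we get
\begin{align*}
M_\psi(I)\le\int_I\frac{\psi(t-T(z))}{w(t)}\,\kappa(\dd t)
&=\ell\int_J\frac{\psi\big(r(x,z)(x-z)\big)}{w(T(x))}\,\kappa(\dd x)\\
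&\le\ell\int_J\frac{r(x,z)\,\psi(x-z)}{w(T(x))}\,\kappa(\dd x)
\le\ell\int_J\frac{\psi(x-z)}{w(x)}\,\kappa(\dd x),
\end{align*}
which is \eqref{eq:local}. If $I\ne J$, then $T$ is not a translation, so $0<r(x,z)<1$ for $x$ in a non-empty open set. In that case \eqref{eq:local} is strict when $\psi$ is strictly convex.

Now let $\phi$ be convex, $f\in\Lip$ and $Y=f(X)-\E f(X)$. Subtracting a linear function from $\phi$ changes none of the expectations in \eqref{eq:comp}, so we may assume that $\E\,\phi'(Y)=0$. Then $\phi'$ takes a non-positive value and a non-negative value, hence $\phi$ attains its minimum at some point $y_0$. Set
\[
\psi(y)=\phi(y+y_0)-\phi(y_0),\qquad h=f-\E f(X)-y_0.
\]
Lemma~\ref{lem:cut} and \eqref{eq:local} yield
\[
\E\,\phi(Y)-\phi(y_0)\le\sum_jM_{\psi_{e_j}}(I_j)\le\sum_j\kappa(I_j)M_{\psi_{e_j}}(J)\le\max_{e=\pm1}M_{\psi_e}(J).
\]
The choice $z=\mu+ey_0$ shows that $M_{\psi_e}(J)\le\E\,\phi(e(X-\mu))-\phi(y_0)$, and \eqref{eq:comp} follows.

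Finally, suppose that $\phi$ is strictly convex and that \eqref{eq:comp} is an equality. Then so are the three inequalities in the last display. Since $M_{\psi_e}(J)>0$, the family $(I_j)$ is not empty. By the strict form of \eqref{eq:local} it reduces to $J$, and Lemma~\ref{lem:cut} shows that $f$ is affine with slope $\pm1$ on $J$.
\end{proof}

\subsubsection{Proof of the convex comparison for the $\Beta(\alpha,\beta)$ distribution}\label{sec:beta}

We need an elementary inequality. If $g$ is non-negative and concave on $(0,1)$, then
\begin{equation}\label{eq:concave}
g(c+\ell u)\ge\ell\,g(u)\quad\text{for }u\in(0,1),\ c\ge0,\ \ell>0,\ c+\ell\le1.
\end{equation}
Indeed, for $\ell<1$, extend $g$ to $[0,1]$ by continuity and write $c+\ell u=\ell u+(1-\ell)\frac c{1-\ell}$.

If $k$ is log-concave, the function $g=k\circ K^{-1}$ is concave \citep{Bobkov96}, because its right derivative $(\ln k)'\circ K^{-1}$ is non-increasing. By \eqref{eq:concave},
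\[
T'(x)=\frac{\ell\,g(K(x))}{g(K(x_1)+\ell K(x))}\le1.
\]
Therefore
\begin{equation}\label{eq:contraction}
r(x,z)\le1\quad\text{whenever $k$ is log-concave.}
\end{equation}

Let now $P=\Beta(\alpha,\beta)$. We claim that
\[
\kappa=\Beta\big(\max\{\alpha,1\},\max\{\beta,1\}\big)
\]
is adapted to $P$. Its density is log-concave, so only the bound $r(x,z)\le w(T(x))/w(x)$ has to be checked. By the symmetry $x\mapsto1-x$, we may assume that $\alpha\le\beta$.

\medskip\noindent\emph{Case $1\le\alpha\le\beta$.} Here $w=1$, and \eqref{eq:contraction} is enough.

\medskip\noindent\emph{Case $\alpha<1\le\beta$.} Here $w(x)$ is proportional to $x^{1-\alpha}$ and $K(x)=1-(1-x)^\beta$, so that
\[
1-T(x)=\big((1-x_2)^\beta+\ell(1-x)^\beta\big)^{1/\beta}.
\]
Since $\beta\ge1$, the right-hand side is a norm of an affine function of $x$. Hence $T$ is concave, and $r(x,z)\le r(x,0)\le T(x)/x$. As $r(x,z)\le1$, we obtain
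\[
r(x,z)\le r(x,z)^{1-\alpha}\le\left(\frac{T(x)}x\right)^{1-\alpha}=\frac{w(T(x))}{w(x)}.
\]

\noindent\emph{Case $\alpha\le\beta<1$.} Here $\kappa$ is uniform, $T(x)=x_1+\ell x$ and $r(x,z)=\ell$. The weight $w(x)$ is proportional to $x^{\beta-\alpha}\,(x(1-x))^{1-\beta}$. Applying \eqref{eq:concave} to $x$ and to $x(1-x)$ gives
\[
\frac{w(T(x))}{w(x)}\ge\ell^{\beta-\alpha}\ell^{1-\beta}=\ell^{1-\alpha}\ge\ell.
\]
The claim is proved, and Theorem~\ref{thm:main}(i) follows from Lemma~\ref{lem:compare}.

\subsubsection{Proof that the two proxy variances coincide}

Let $X\sim\Beta(\alpha,\beta)$ and $\tau(x)=x(1-x)/s$. The density of $X$ satisfies $(\tau\rho)'=-(x-\mu)\rho$, which gives the classical Stein identity
\begin{equation}\label{eq:stein}
\E[(X-\mu)h(X)]=\E[\tau(X)h'(X)],\qquad h\in\mathcal C^1([0,1]).
\end{equation}
With $h(x)=(x-\mu)^n$, we recover the recursion of \citet{Skorski23} for the centered moments $m_n$:
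\[
(s+n)\,m_{n+1}=n\big[(1-2\mu)m_n+\mu(1-\mu)m_{n-1}\big],\qquad n\ge1.
\]
If $\alpha\le\beta$, all the $m_n$ are thus non-negative, and so
\begin{equation}\label{eq:skew}
\Lambda(-\lambda)\le\Lambda(\lambda)\quad\text{for }\lambda\ge0.
\end{equation}
Inequality \eqref{eq:comp} with $\phi(y)=\ee^{\lambda y}$ now proves \eqref{eq:laplace}, the maximum being attained at $f(x)=x$ for $\lambda\ge0$ and at $f(x)=-x$ for $\lambda<0$. Since $\Lambda(|\lambda|)\le\sopt(\alpha,\beta)\lambda^2/2$, we get $\slip(X)=\sopt(\alpha,\beta)$. For $\alpha>\beta$, we apply this to $1-X$. This proves Theorem~\ref{thm:main}(ii).

\subsection{The normalized proxy variance increases with $\alpha+\beta$}\label{sec:mono}

By symmetry, it is enough to prove Theorem~\ref{thm:main}(iii) for a fixed $\mu<1/2$.

\subsubsection{Connection with a Riccati equation}\label{sec:riccati}

Let $v(x)=x(1-x)$. The measure $Q_\lambda$ has mean $\mu+\Lambda'(\lambda)$ and variance $\Lambda''(\lambda)>0$. Taking $h(x)=\ee^{\lambda x}$ in \eqref{eq:stein}, we obtain
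\begin{equation}\label{eq:riccati}
\lambda\Lambda''(\lambda)+s\Lambda'(\lambda)=\lambda\,v(\mu+\Lambda'(\lambda)).
\end{equation}
This is the Riccati form of Kummer's equation, on which the proof of \citet{MA17} is based. We study its dependence on $s$. Set
\[
\eps=\frac1{s+1},\qquad H(\eps,u)=\eps\,\Lambda(u/\eps),\qquad R(\eps,u)=\frac{2H(\eps,u)}{u^2},
\]
where $\Lambda$ is that of the $\Beta(s\mu,s(1-\mu))$ distribution. The functions $H$ and $R$ are smooth on $(0,1)\times\R$, with $R(\eps,0)=v(\mu)$ and $R(\eps,u)\le2/u$ for $u>0$. By \eqref{eq:skew},
\[
S(\eps):=(s+1)\,\sopt(s\mu,s(1-\mu))=\max_{u\ge0}R(\eps,u).
\]
The maximum can be restricted to $0\le u\le2/v(\mu)$, so $S$ is continuous. We have to show that $S$ is strictly decreasing.

Fix $\eps$, denote derivatives in $u$ by primes, and let $y=H'$. Equation \eqref{eq:riccati} becomes
\begin{equation}\label{eq:y}
\eps y'+(1-\eps)\frac yu=v(\mu+y).
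\end{equation}
On $[0,\infty)$ we have $y'>0$, and $y$ increases from $0$ to $1-\mu$. Hence
\[
b(u)=v'(\mu+y(u))=1-2\mu-2y(u)
\]
is positive before some point $u_*>0$ and negative after it. Let $\eta=y'-y/u$, which is $O(u)$ at the origin. Writing \eqref{eq:y} as $\eps\eta+y/u=v(\mu+y)$ and differentiating, we find $\eps\eta'+\eta/u=by'$, that is,
\[
\big(u^{1/\eps}\eta\big)'=\eps^{-1}u^{1/\eps}\,b\,y'.
\]
Thus $u^{1/\eps}\eta$ starts from $0$, increases strictly up to $u_*$, and then decreases strictly. Moreover,
\[
\partial_uR(\eps,u)=\frac{2(uy-2H)}{u^3}=\frac2{u^3}\int_0^ut\,\eta(t)\,\dd t.
\]
Let $u_0$ be a point where $R(\eps,\cdot)$ attains its maximum on $[0,\infty)$. The last display shows that $u_0>u_*$ and that
\begin{equation}\label{eq:critical}
\int_0^{u_0}t\,\eta(t)\,\dd t=0.
\end{equation}
Consequently, there is $u_1\in(u_*,u_0)$ such that
\begin{equation}\label{eq:sign}
\eta>0\text{ on }(0,u_1),\qquad\eta<0\text{ on }(u_1,u_0].
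\end{equation}

\subsubsection{Proof of the monotonicity}

We show that $\partial_\eps H(\eps,u_0)<0$. Let $\zeta=u\,\partial_\eps y$, which is $O(u^2)$ at the origin. Differentiating \eqref{eq:y} in $\eps$ and multiplying by $u$ gives
\[
\eps\zeta'+\frac{a}u\,\zeta=-u\eta,\qquad\text{where }a(u)=1-2\eps-u\,b(u).
\]
The function $A(u)=u^{s-1}\exp\big(-\eps^{-1}\int_0^ub\big)$ satisfies $A'/A=a/(\eps u)$, and $A\zeta\to0$ at the origin. Hence $\eps A(u)\zeta(u)=-\int_0^uA(t)\,t\,\eta(t)\,\dd t$, and
\begin{equation}\label{eq:derivative}
\partial_\eps H(\eps,u_0)=\int_0^{u_0}\frac{\zeta(u)}u\,\dd u=-\int_0^{u_0}t\,\eta(t)\,\omega(t)\,\dd t,\qquad\omega(t)=\frac{A(t)}\eps\int_t^{u_0}\frac{\dd u}{uA(u)}.
\end{equation}
Fubini's theorem applies because $\int_0^uA(t)\,t\,|\eta(t)|\,\dd t=O(u^{s+2})$, while $uA(u)$ is of order $u^s$. The function $\omega$ is positive on $(0,u_0)$ and satisfies
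\begin{equation}\label{eq:omega}
\eps t\,\omega'(t)=a(t)\omega(t)-1,\qquad\omega(u_0)=0.
\end{equation}
We establish two properties of $\omega$.

First, $\omega'<0$ on $[u_*,u_0]$. This holds at $u_0$ by \eqref{eq:omega}. If it failed somewhere, $\omega'$ would have a largest zero $t\in[u_*,u_0)$. There $a'(t)=-b(t)+2ty'(t)>0$, and differentiating \eqref{eq:omega} gives $\eps t\,\omega''(t)=a'(t)\omega(t)>0$. This is impossible, since $\omega'<0$ on $(t,u_0]$.

Second, $\omega>\omega(u_*)$ on $(0,u_*)$. This holds just to the left of $u_*$ by the first property. If it failed somewhere, there would be a largest $t\in(0,u_*)$ with $\omega(t)=\omega(u_*)$, and then $\omega'(t)\ge0$. But $a(t)<1-2\eps=a(u_*)$, so that
\[
\eps t\,\omega'(t)=a(t)\omega(u_*)-1<a(u_*)\omega(u_*)-1=\eps u_*\omega'(u_*)<0,
\]
which is a contradiction.

Since $u_1\in(u_*,u_0)$, the two properties show that $\omega-\omega(u_1)$ is positive on $(0,u_1)$ and negative on $(u_1,u_0]$. By \eqref{eq:sign}, it has the same sign as $\eta$. From \eqref{eq:critical} and \eqref{eq:derivative} we conclude that
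\[
\partial_\eps H(\eps,u_0)=-\int_0^{u_0}t\,\eta(t)\big(\omega(t)-\omega(u_1)\big)\,\dd t<0.
\]
It follows that $S(\tilde\eps)\ge R(\tilde\eps,u_0)>S(\eps)$ for all $\tilde\eps<\eps$ close enough to $\eps$. As $\eps$ is arbitrary, the maximum of the continuous function $S$ on any segment of $(0,1)$ is attained only at the left endpoint. Hence $S$ is strictly decreasing.

\subsubsection{Computation of the two limits}

As $s\to0$, the law of $X$ converges weakly to $\Bern(\mu)$. All these laws are supported on $[0,1]$, so $\Lambda''$ converges locally uniformly. The same is true of $2\Lambda(\lambda)/\lambda^2=2\int_0^1(1-t)\Lambda''(t\lambda)\,\dd t$. This ratio lies between $0$ and $2/|\lambda|$, hence the convergence is uniform on $\R$. Its supremum therefore tends to the Bernoulli value $c_0(\mu)$ of \eqref{eq:c0}.

For $s\to\infty$, we begin with a short derivation of the upper bound implied by \citet{P24}. Let $\lambda\ge0$ and $m=\mu+\Lambda'(\lambda)$. By \eqref{eq:riccati} we have $s\Lambda'\le\lambda v(m)$, so that
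\[
\frac{\dd}{\dd\lambda}\big[\lambda\Lambda'-\Lambda-s\kl(\mu,m)\big]=\Lambda''\left(\lambda-\frac{s\Lambda'}{v(m)}\right)\ge0.
\]
The expression in square brackets vanishes at $\lambda=0$. Therefore
\[
\Lambda(\lambda)\le\lambda(m-\mu)-\frac{s(m-\mu)^2}{2c_\infty(\mu)}\le\frac{c_\infty(\mu)\lambda^2}{2s},
\]
and $s\,\sopt\le c_\infty(\mu)$ by \eqref{eq:skew}.

Conversely, fix $x\in(0,1)\setminus\{\mu\}$, and let $P=\Beta(s\mu,s-s\mu)$ and $Q=\Beta(sx,s-sx)$. With $\Psi=\Gamma'/\Gamma$,
\[
D(Q\|P)=\ln\frac{B(s\mu,s-s\mu)}{B(sx,s-sx)}+s(x-\mu)\big(\Psi(sx)-\Psi(s-sx)\big).
\]
Stirling's formula and $\Psi(t)=\ln t+o(1)$ give $D(Q\|P)/s\to\kl(\mu,x)$. By Theorem~\ref{thm:main}(ii) and the Bobkov--G\"otze theorem,
\[
(x-\mu)^2\le W_1(P,Q)^2\le2\sopt\,D(Q\|P).
\]
Letting $s\to\infty$ and optimizing in $x$, we get $\liminf s\,\sopt\ge c_\infty(\mu)$. Thus $(s+1)\sopt\to c_\infty(\mu)$, and the proof of Theorem~\ref{thm:main} is complete.

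\subsection{Transport and log-Sobolev constants for the $\Beta(\alpha,\beta)$ distribution}\label{sec:funct}

We now prove Corollary~\ref{cor:transport}, writing $\sigma^2=\sopt(\alpha,\beta)$. The first assertion of (i) is Theorem~\ref{thm:main}(ii) combined with the Bobkov--G\"otze theorem. For $\lambda\ge0$ and $f\in\Lip$, the variational formula for the entropy and \eqref{eq:laplace} give
\[
D(Q\|P)\ge\lambda\left(\int f\,\dd Q-\int f\,\dd P\right)-\Lambda(\lambda).
\]
Taking the supremum over $f$ yields \eqref{eq:profile}, by Kantorovich--Rubinstein duality. Equality holds for $Q_\lambda$, because $W_1(P,Q_\lambda)\ge\Lambda'(\lambda)$ and $D(Q_\lambda\|P)=\lambda\Lambda'(\lambda)-\Lambda(\lambda)$.

We turn to (ii). The sets of admissible constants are closed and $\mathsf{LS}(c)$ implies $\mathsf T_2(c)$, so it suffices to rule out $\mathsf T_p(\sigma^2)$ for $p>1$. Suppose that it holds. For each $\lambda>0$ there is then a coupling of $X\sim P$ and $Y_\lambda\sim Q_\lambda$ with
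\begin{equation}\label{eq:coupling}
\|Y_\lambda-X\|_p\le\sqrt{2\sigma^2\big(\lambda\Lambda'(\lambda)-\Lambda(\lambda)\big)}.
\end{equation}

\noindent\emph{Case $\alpha<\beta$.} By Section~\ref{sec:riccati}, the maximum $\sigma^2$ of $2\Lambda(\lambda)/\lambda^2$ is attained at some $\lambda>0$. At this point $\Lambda(\lambda)=\sigma^2\lambda^2/2$ and $\Lambda'(\lambda)=\sigma^2\lambda$, so \eqref{eq:coupling} reads
\[
\|Y_\lambda-X\|_p\le\sigma^2\lambda=\E[Y_\lambda-X].
\]
As $p>1$, the difference $Y_\lambda-X$ must be a positive constant. This is impossible, since both laws have support $[0,1]$.

\medskip\noindent\emph{Case $\alpha=\beta$.} Now $\sigma^2=\Var[X]=\E\,\tau(X)$, and \eqref{eq:coupling} gives $\|Y_\lambda-X\|_p\le\sigma^2\lambda+o(\lambda)$ as $\lambda\to0$. Let $q$ be the conjugate exponent of $p$. Since $|Y_\lambda-X|\le1$, we also have $\|Y_\lambda-X\|_q\to0$. For any polynomial $h$, identity \eqref{eq:stein}, Taylor's formula and H\"older's inequality yield
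\begin{align*}
\E[\tau(X)h'(X)]&=\lim_{\lambda\downarrow0}\frac{\E[h(Y_\lambda)-h(X)]}\lambda\\
&\le\limsup_{\lambda\downarrow0}\frac{\|Y_\lambda-X\|_p}\lambda\Big(\|h'(X)\|_q+\max_{[0,1]}|h''|\;\|Y_\lambda-X\|_q\Big)\le\sigma^2\|h'(X)\|_q.
\end{align*}
Polynomials are dense in $L^q(P)$, so $\|\tau(X)\|_p\le\sigma^2=\E\,\tau(X)$. This is impossible since $\tau$ is not constant, and the corollary is proved.

\section{Relations to other distributions}\label{sec:other}

\subsection{Log-concave and Gamma distributions}

Lemma~\ref{lem:compare} is not specific to the Beta family, and it gives the following result.

\begin{thm}[Convex comparison for log-concave and Gamma distributions]\label{thm:logconcave}
Inequality \eqref{eq:comp} holds, with possibly infinite values, if $X$ has a log-concave density on $\R$ or a Gamma distribution of any shape parameter. In particular, $\slip(X)=\sopt(X)$ for every sub-Gaussian $X$ with a log-concave density.
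\end{thm}

\begin{proof}
Consider the class of laws that satisfy \eqref{eq:comp} for all $\phi$ and $f$. It is invariant under affine maps. It is also closed for $W_1$. Indeed, when $\phi$ is Lipschitz, the three expectations in \eqref{eq:comp} are continuous for $W_1$. A general convex $\phi$ is an increasing limit of Lipschitz convex functions, and monotone convergence applies.

If $P$ has a positive log-concave density on $(0,1)$, then $\kappa=P$ is adapted by \eqref{eq:contraction}. So the class contains all log-concave densities with bounded support. Any log-concave law is the $W_1$ limit of its conditional laws on $[-n,n]$. Finally, if $X_\beta\sim\Beta(\alpha,\beta)$ and $\beta\to\infty$, then $\beta X_\beta$ converges in law to the Gamma distribution of shape $\alpha$. The second moments are bounded, so the convergence holds in $W_1$. The last assertion follows by taking $\phi(y)=\ee^{\lambda y}$.
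\end{proof}

As a consequence, the optimal proxy variances of the triangular distributions \citep{AMN20} and of the truncated Gaussian and exponential distributions \citep{BMA25} are also their best $\mathsf T_1$ constants.

\begin{rem}\label{rem:counter}
Some assumption on the distribution is necessary. Let $X=B_1-B_2$, where $B_1,B_2$ are independent $\Bern(\delta)$ variables with $\delta=0.01$. For $\lambda\ge0$,
\[
\ln\E[\ee^{-\lambda(B_2-\delta)}]\le\delta(\ee^{-\lambda}-1+\lambda)\le\delta\lambda^2/2.
\]
As $X$ is symmetric, $\sopt(X)\le c_0(\delta)+\delta<0.117$. On the other hand $|X|\sim\Bern(0.0198)$, so $\slip(X)\ge c_0(0.0198)>0.123$.
\end{rem}

\subsection{Products of Beta distributions}

Since \eqref{eq:laplace} is exact for each $\lambda$, the usual tensorization argument \citep[see for instance][]{ABS98} loses nothing. It gives an exact inequality of bounded differences type.

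\begin{thm}[Lipschitz functions of independent Beta variables]\label{thm:product}
Let $\boldsymbol X=(X_1,\dots,X_d)$ have independent components $X_i\sim\Beta(\alpha_i,\beta_i)$, and let $\Lambda_i$ be the function $\Lambda$ of the $\Beta(\min\{\alpha_i,\beta_i\},\max\{\alpha_i,\beta_i\})$ distribution. For $L_1,\dots,L_d\ge0$ and $\lambda\in\R$,
\[
\max_F\ \ln\E\big[\ee^{\lambda(F(\boldsymbol X)-\E F(\boldsymbol X))}\big]=\sum_{i=1}^d\Lambda_i(L_i|\lambda|),
\]
where the maximum is over the functions $F:[0,1]^d\to\R$ that are $L_i$-Lipschitz in the $i$-th variable for each $i$. In particular, every such $F(\boldsymbol X)$ has proxy variance $\sum_iL_i^2\,\sopt(\alpha_i,\beta_i)$.
\end{thm}

\begin{proof}
Let $F_i=\E[F(\boldsymbol X)\mid X_1,\dots,X_i]$. Given $X_1,\dots,X_{i-1}$, the increment $F_i-F_{i-1}$ is a centered $L_i$-Lipschitz function of $X_i$. By \eqref{eq:laplace}, applied to $X_i$ or to $1-X_i$,
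\[
\E\big[\ee^{\lambda(F_i-F_{i-1})}\mid X_1,\dots,X_{i-1}\big]\le\ee^{\Lambda_i(L_i|\lambda|)}.
\]
Using these bounds successively for $i=d,\dots,1$ gives the upper bound. Let $e_i=1$ if $\alpha_i\le\beta_i$ and $e_i=-1$ otherwise. The bound is attained by $F(\boldsymbol x)=\sum_ie_iL_ix_i$ when $\lambda\ge0$, and by its opposite when $\lambda<0$.
\end{proof}

\begin{rem}
Our argument does not extend to the Dirichlet distribution, whose components are dependent. When the simplex is equipped with the total variation distance, sums of components are $1$-Lipschitz and Beta distributed. We do not know whether one of them always has the largest proxy variance among $1$-Lipschitz functions. Theorem~\ref{thm:main} gives a positive answer for two components.
\end{rem}

\end{document}
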